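\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Maximal topological entropy of the generalized TCP-RED model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized TCP-RED model is an interval mapping that describes the average queue size at a router whose drop law is a beta distribution function with parameters $\alpha$ and $\beta$. These parameters were introduced to enlarge the stability domains. We ask how chaotic the model can become, and whether the new parameters change the answer. The topological entropy is at most $\log 2$ if $\beta\geq1$ and the mapping is continuous, at most $\log\frac{3+\sqrt5}{2}$ if $\beta\geq1$ and it is discontinuous, and at most $\log3$ in all cases. For every averaging weight, each constant is the supremum over the remaining parameters in its regime. The upper bounds come from a general restriction on averaged monotone feedback. For arbitrary nondecreasing drop laws giving piecewise monotonic mappings with at most $k$ decreasing stretches, the supremum of the entropy lies between $\log\rho_k$ and $\log(\rho_k+1)$, where $(\rho_k-1)^k=(\rho_k+1)^{k-1}$ and $\rho_k\sim 2k/\log k$. It equals $\log\rho_k$ for $k=1,2$.
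\end{abstract}

\section{Introduction}\label{sec-1}

Internet routers signal congestion to TCP sources by discarding packets. Under random early detection (RED) \cite{FJ}, the drop probability grows with a moving average of the queue size, and the sources respond by slowing down. Ranjan, Abed and La \cite{RAL} reduced this feedback loop to a mapping of an interval and found period doublings, border collisions and chaos. Amig\'o, Duran, Gim\'enez, Mart\'{\i}nez-Bonastre and Valero \cite{A} replaced the linear drop law by a beta distribution function with parameters $\alpha,\beta>0$. They proved sufficient conditions for global stability and showed numerically that settings such as $(\alpha,\beta)=(0.5,0.2)$ delay the first bifurcation. See \cite{A2} for a further account of the model and \cite{G} for algorithms derived from it.

A router does not choose its load, so it may find itself outside the domain for which it was tuned. It is then natural to ask how complex its dynamics can be, and whether the new parameters affect this worst case. Besides a monotonic graph, \cite[Figure 2]{A} displays three kinds of graphs, called there unimodal continuous, unimodal discontinuous and bimodal. On the whole state space they have three, four and five monotonicity intervals (laps). We determine the supremum of the topological entropy $h$ in the three corresponding parameter regimes:

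\begin{center}
\begin{tabular}{lcc}
\toprule
Regime & Bound from the number of laps & Supremum of $h$\\
\midrule
$\beta\geq1$, continuous mapping & $\log3$ & $\log2$\\[2pt]
$\beta\geq1$, discontinuous mapping & $\log4$ & $\log\frac{3+\sqrt5}{2}$\\[2pt]
$\beta<1$ & $\log5$ & $\log3$\\
\bottomrule
\end{tabular}
\end{center}

The suprema do not change if the averaging weight, the buffer size and the bandwidth-delay product are fixed arbitrarily. The upper bounds require neither a fixed point nor the invariance of the middle branch assumed in the global stability results of \cite{A}. For general drop laws whose mapping has at most $k$ decreasing stretches, we also determine the supremum of $e^h$ to within an additive error of $1$. It grows like $2k/\log k$, although there may be $2k+1$ laps.

The closest earlier result on the model that we know is the period-three criterion of Ranjan and Abed \cite{RA}. For a continuous mapping, period three gives $h\geq\log\frac{1+\sqrt5}{2}$ \cite{BGMY}. The middle column of the table is the general bound of Misiurewicz and Szlenk \cite{MS}, which is attained among arbitrary mappings with the same numbers of laps. We know of no better uniform bound for RED. The entropy of an individual mapping can be computed from its critical orbits \cite{MT,AG}, and its dependence on parameters has been studied in full families such as the cubic one \cite{MTr}. Here the problem is to find how much of a full family the monotonicity of the feedback allows. Our tool is the uniformly expanded measure of Parry \cite{P} and Milnor and Thurston \cite{MT}, extended to discontinuous mappings in \cite{AM}. We compare it with ordinary length, which the increasing laps contract. The first row of the table then follows quickly. The other two rows are the main work.

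Section \ref{sec-2} recalls the model. Section \ref{sec-3} determines its possible shapes and introduces the measure. The upper bounds are proved in Section \ref{sec-4} and shown to be optimal in Section \ref{sec-5}. Section \ref{sec-6} applies the results to a cycle observed in \cite{A}, and Section \ref{sec-7} lists what remains open.

\section{The generalized RED dynamical model}\label{sec-2}

Let $B>0$ be the buffer size and $0<w<1$ the averaging weight. The average queue size evolves by $q_{n+1}=f(q_n)$, where
\begin{equation}\label{f}
f(q)=(1-w)q+wg(q),\qquad 0\leq q\leq B,
\end{equation}
and $g(q)$ is the queue that the sources produce in response to the average $q$. In the model of \cite{A},
\begin{equation}\label{g}
g(q)=\begin{cases}
B & \text{if } q\leq q_{\min},\\
\min\left\{B,\left(A_1I_{\alpha,\beta}(z(q))^{-1/2}-A_2\right)^+\right\} & \text{if } q_{\min}<q<q_{\max},\\
0 & \text{if } q\geq q_{\max}.
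\end{cases}
\end{equation}
Here $0\leq q_{\min}<q_{\max}\leq B$, $x^+=\max\{x,0\}$, and
\[
z(q)=\frac{q-q_{\min}}{q_{\max}-q_{\min}},\qquad
I_{\alpha,\beta}(z)=\frac{\int_0^zt^{\alpha-1}(1-t)^{\beta-1}dt}{\int_0^1t^{\alpha-1}(1-t)^{\beta-1}dt}.
\]
The constant $A_1>0$ is proportional to the number of users, $A_2>0$ is the bandwidth-delay product in packets, and $A_1<A_2+B$. We call (\ref{f})--(\ref{g}) a \emph{RED mapping}. The original model \cite{RAL} is the case $\alpha=\beta=1$. The interval $(\theta_l,\theta_r)$ on which $0<g<B$ is the \emph{core}. If $A_1\leq A_2$, then $f$ is continuous. Otherwise its only discontinuity is a downward jump at $\theta_r=q_{\max}$.

More generally, we call (\ref{f}) a \emph{feedback mapping} if $g:[0,B]\to[0,B]$ is nonincreasing and $[0,B]$ is, up to a finite set, a finite union of open intervals on which $f$ is continuous and strictly monotonic. The maximal such intervals are the \emph{laps}. Any nondecreasing drop law gives a nonincreasing $g$. Conversely, when $A_1\leq A_2$, a given $g$ is obtained by using the normalized drop law $A_1^2/(A_2+g(q))^2$ on $[0,B]$.

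The closures of the decreasing laps and the discontinuity points of $f$ form a closed set, whose connected components we call \emph{descents}. A descent consisting of one point is a \emph{jump}. Put $\hat f(q)=[f(q+),f(q-)]$, with $f(0-)=f(0)$ and $f(B+)=f(B)$. The set-valued mapping $\hat f$ has a closed graph and sends compact intervals onto compact intervals. Since $g$ is nonincreasing,
\begin{equation}\label{onesided}
q<q',\quad u\in\hat f(q),\quad u'\in\hat f(q')\quad\Longrightarrow\quad u'-u<q'-q.
\end{equation}

An \emph{$n$-cylinder} is a nonempty set $Z_0\cap f^{-1}(Z_1)\cap\dots\cap f^{-(n-1)}(Z_{n-1})$, where the $Z_i$ are laps. It is an open interval on which $f^n$ is strictly monotonic. Let $\mathcal N_n(J)$ be the number of $n$-cylinders that meet $J$, and put
\[
h(f)=\lim_{n\to\infty}\frac1n\log\mathcal N_n([0,B]).
\]
The limit exists by submultiplicativity. For continuous $f$ it is the topological entropy \cite{MS}. For discontinuous $f$ it is the customary definition of the latter.

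\section{Basic properties}\label{sec-3}

We first show that no choice of $\alpha$ and $\beta$ produces more than two descents.

\begin{proposition}\label{shape}
A RED mapping is a feedback mapping with at most two descents. Suppose that $\beta\geq1$.
\begin{description}
\item[(a)] If $A_1\leq A_2$, there is at most one descent.
\item[(b)] If $A_1>A_2$ and there are two descents, one of them is the jump $\{q_{\max}\}$.
\end{description}
\end{proposition}

\begin{proof}
Write $I=I_{\alpha,\beta}$ and $\psi=I'/I^{3/2}$. On either side of the core $f'=1-w$, and in the core
\[
f'(q)=1-w-\frac{wA_1}{2(q_{\max}-q_{\min})}\,\psi(z(q)).
\]
Put $a=\alpha-1$, $b=1-\beta$, and
\[
R_1=\frac{I'}{I},\qquad R_2=\frac{I''}{I'}=\frac az+\frac b{1-z},\qquad \chi=\frac{2\psi'}{\psi}=2R_2-3R_1.
\]
As $z\to0$ we have $z\chi(z)\to-(\alpha+2)$. Hence, if $\chi$ vanishes in $(0,1)$, it has a smallest zero $z_0$, and $\chi'(z_0)\geq0$. At any zero of $\chi$ we have $R_2=\frac32R_1>0$ and $R_1'=R_1(R_2-R_1)=\frac29R_2^2$. With $t=z/(1-z)$, it follows that at such a zero
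\[
\tfrac32z^2\chi'(z)=3bt^2-3a-(a+bt)^2=b(3-b)t^2-2abt-a(a+3)=:P(t).
\]

If $\beta\geq1$, then $b\leq0$, and $R_2>0$ forces $a>0$. Thus $P<0$ at any zero, so $z_0$ cannot exist and $\psi$ is strictly decreasing.

If $\beta<1$, then $0<b<1$. For $-1<a<0$ all coefficients of $P$ are positive. For $a\geq0$ the polynomial $P$ is strictly convex with $P(0)\leq0$. In both cases, $P(t_0)\geq0$ with $t_0>0$ implies $P>0$ on $(t_0,\infty)$. So $\chi'>0$ at every zero beyond $z_0$, and there is at most one such zero. Consequently $\psi$ is strictly decreasing, or strictly decreasing and then strictly increasing.

In all cases $f'$ has at most two zeros in the core, and the part of the core where $f'>0$ is an interval. For $\beta\geq1$ this interval is empty or ends at $\theta_r$. The assertions follow because $\theta_r$ is the only possible discontinuity.
\end{proof}

The next result is classical \cite{P,MT,AM}. We recall the argument of Milnor and Thurston, which does not use continuity.

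\begin{proposition}\label{measure}
Let $f$ be a feedback mapping with $\rho=e^{h(f)}>1$. There is a nonatomic probability measure $\mu$ on $[0,B]$ such that
\begin{equation}\label{conf}
\mu(f(J))=\rho\,\mu(J)\quad\text{for every interval $J$ contained in a lap.}
\end{equation}
\end{proposition}

\begin{proof}
For $0<t<1/\rho$ let $\mathcal N(J,t)=\sum_{n\geq1}\mathcal N_n(J)t^n$. Submultiplicativity gives $\mathcal N_n([0,B])\geq\rho^n$, so $\mathcal N([0,B],t)\to\infty$ as $t\uparrow1/\rho$. Fix $t_\nu\uparrow1/\rho$. For each interval $J$, let $\mu(J)$ be the limit of $\mathcal N(J,t_\nu)/\mathcal N([0,B],t_\nu)$ along a fixed free ultrafilter. Cutting an interval in two changes each count by at most one, so $\mu$ is additive. It also vanishes on points. If $J$ lies in a lap, then $\mathcal N_{n+1}(J)=\mathcal N_n(f(J))$, which gives (\ref{conf}). The finitely many $n$-cylinders cover $[0,B]$ up to a finite set, and each has mass at most $\rho^{-n}$. Hence $q\mapsto\mu[0,q]$ is a continuous distribution function.
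\end{proof}

All our upper bounds for $\rho$ are at least $2$. In the rest of this section we therefore assume that $\rho>2$.

\begin{proposition}\label{K}
There is an interval $K=[m,M]$ with $\hat f(K)=K$ and $\mu(K)>0$.
\end{proposition}

\begin{proof}
The compact intervals $K_n=\hat f^n([0,B])$ decrease to an interval $K$, and $\hat f(K)=K$ because the graph of $\hat f$ is compact. Suppose that $\mu(K)=0$. For large $n$, the set $K_n\setminus K$ consists of at most two intervals, each contained in a lap and mapped into $K_n$. Thus $\rho\mu(K_n)\leq2\mu(K_n)$, and $\mu(K_n)=0$. By (\ref{conf}), $\mu(K_n)=0$ implies $\mu(K_{n-1})=0$. This leads to $\mu[0,B]=0$, a contradiction.
\end{proof}

We restrict $\mu$ to $K$ and normalize it so that $\mu(K)=1$. The length of an interval $J$ is denoted by $|J|$, and
\[
\langle q,q'\rangle=\mu[m,q']-\mu[m,q]
\]
is the signed mass between two points of $K$.

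By (\ref{onesided}), $f$ cannot map $K$ increasingly onto itself, so $K$ meets some descent. Let $D_i=[a_i,b_i]$, $1\leq i\leq k$, be the nonempty intersections of the descents with $K$, from left to right. Put
\[
M_i=f(a_i-),\quad m_i=f(b_i+),\qquad L_0=[m,a_1],\quad L_i=[b_i,a_{i+1}]\ \ (0<i<k),\quad L_k=[b_k,M].
\]
The intervals $D_i$, $L_0$ and $L_k$ may be single points. \emph{On each $L_i$, the symbol $f$ denotes the continuous increasing branch}, with the value $m_i$ at $b_i$ and $M_{i+1}$ at $a_{i+1}$. In particular, $f(m)$ is computed on $L_0$ and $f(M)$ on $L_k$. These branches multiply mass by $\rho$ and do not increase length. Write
\[
v_i=\mu[m_i,M_i],\qquad \omega_i=\mu(f(L_i))=\rho\mu(L_i).
\]
Then $\rho\mu(D_i)\leq v_i$. For $i\leq j$ we have $\sum_{l=i}^jv_l-\sum_{l=i}^{j-1}\omega_l=\langle m_j,M_i\rangle\leq1$. Therefore
\begin{equation}\label{tele}
\rho\,\mu[a_i,b_j]\leq1+2\sum_{l=i}^{j-1}\omega_l.
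\end{equation}

\begin{proposition}\label{gap}
We have $M=\max_iM_i$, $m=\min_im_i$ and $f(M)\leq f(m)$. Consequently $\omega_0+\omega_k\leq1$, and
\begin{equation}\label{total}
\rho\leq2+2\sum_{l=1}^{k-1}\omega_l.
\end{equation}
\end{proposition}

\begin{proof}
The maximum $M$ of $\hat f(K)$ is either some $M_i$ or $f(M)$. If $f(M)=M$, then (\ref{onesided}) shows that every point of $\hat f(K)$ exceeds $m$, which is false. So $M=M_i$ for some $i$. Symmetrically, $m=m_j$ for some $j$. If $b_j<a_i$, then (\ref{onesided}) would give $M-m<a_i-b_j\leq M-m$. Hence $a_i\leq b_j$, and (\ref{onesided}) yields
\[
f(M)\leq m+(M-b_j)\leq M-(a_i-m)\leq f(m).
\]
Thus $f(L_0)$ and $f(L_k)$ have disjoint interiors, and $\omega_0+\omega_k\leq1$. Adding (\ref{tele}) for $[a_1,b_k]$ gives (\ref{total}).
\end{proof}

\section{Upper bounds for the entropy}\label{sec-4}

\subsection{One or two descents}

\begin{theorem}\label{one}
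A feedback mapping with at most one descent satisfies $h(f)\leq\log2$.
\end{theorem}

\begin{proof}
Otherwise $\rho>2$ and $k=1$, contrary to (\ref{total}).
\end{proof}

With two descents, the middle increasing lap can be mapped across a descent, and both outer laps feed mass back to it. We have to follow this mass for an unbounded number of iterations.

\begin{theorem}\label{two}
A feedback mapping with at most two descents satisfies $h(f)\leq\log3$. If one of its descents is a jump, then $h(f)\leq\log\frac{3+\sqrt5}{2}$.
\end{theorem}

\begin{proof}
We may assume that $\rho>2$. By (\ref{total}), $k=2$ and $\omega_1>0$. Since $\omega_1=\rho\mu(L_1)$, the interval $f(L_1)=[m_1,M_2]$ is not contained in $L_1=[b_1,a_2]$. Conjugation by $q\mapsto B-q$ preserves the class of feedback mappings, so we may assume that $m_1<b_1$. Then (\ref{onesided}) gives
\begin{equation}\label{drift}
a_2-M_2>b_1-m_1>0.
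\end{equation}
In particular $M=M_1$, and so $v_1\geq\omega_1>0$.

Write $\rho\mu(D_2)=\tau v_2$ with $0\leq\tau\leq1$, taking $\tau=0$ if $D_2$ is a point, and put $\kappa=1+\tau$. We shall prove that
\begin{equation}\label{main}
(\rho-1)(\rho-2)\leq\kappa.
\end{equation}
This gives $\rho\leq3$ in general and $\rho\leq(3+\sqrt5)/2$ if $D_2$ is a point. If $D_1$ is a point, the latter bound is immediate. Indeed, in that case $f(L_1)\subset L_0\cup L_1$ gives $\rho\omega_1\leq1+\omega_1$, whence $\rho\leq\omega_0+\omega_2+v_2+\omega_1\leq2+1/(\rho-1)$.

Suppose that (\ref{main}) fails. As $1\leq\kappa\leq2$, we then have
\begin{equation}\label{size}
\rho>\tfrac52,\qquad \rho-1>\kappa.
\end{equation}

\emph{Step 1. Mass must concentrate near $M$.} Put
\[
x=\langle m_1,a_1\rangle,\quad y=\langle m_2,a_1\rangle,\quad e=\mu[M_2,a_2],\quad \gamma=\mu[M_2,M],\quad \Phi=[f(M),M],
\]
and $r=\mu[m_2,M]=v_1+y-x$. Applying (\ref{conf}) to the pieces of $[a_2,M]$ and of $[a_1,a_2]$, we get
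\[
\rho(\gamma-e)=\tau(r-\gamma)+r-\mu(\Phi),\qquad \rho(v_1-x-\gamma+e)\leq2v_1-\gamma.
\]
Equivalently,
\[
(\rho+\tau)\gamma=\kappa r-\mu(\Phi)+\rho e,\qquad (\rho-2)v_1\leq(\rho-1)\gamma+\rho(x-e).
\]
Eliminating $\gamma$ and $r$ gives
\begin{equation}\label{elim}
0<[(\rho-1)(\rho-2)-\kappa]v_1\leq\kappa(\rho-1)y+(\rho^2-\rho+\kappa)x-(\rho-1)\mu(\Phi)-\kappa\rho e.
\end{equation}
Let $p_i=\min\{m_i,a_1\}\in L_0$, and define
\[
X=[f(p_1),M],\qquad G=[f(M),f(p_2)].
\]
Both are subintervals of $\Phi$ by Proposition \ref{gap}. Moreover $\rho x\leq\mu(X)$ and $\rho y\leq\mu(\Phi)-\mu(G)$. Multiplying (\ref{elim}) by $\rho$ and inserting these bounds, we find
\[
(\rho-1)(\rho-\kappa)\mu(\Phi\setminus X)+\kappa(\rho-1)\mu(G)<\kappa\rho\mu(X)-\kappa\rho^2e.
\]
Since $\rho-\kappa>1$, it follows that
\begin{equation}\label{conc}
(\rho-1)\left[\mu(\Phi\setminus X)+\kappa\mu(G)\right]<\kappa\left[\rho\mu(X)-\rho^2e\right].
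\end{equation}
In particular $\mu(X)>0$. Hence $\ell:=a_1-m_1>0$, and $|X|\leq\ell$. By (\ref{drift}),
\begin{equation}\label{room}
M_2+\ell<a_2.
\end{equation}
We also record that $\mu(\Phi)=r-\rho\mu(L_2)\leq r-\mu(L_2)=\mu[m_2,b_2]$, so that
\begin{equation}\label{y}
\rho y\leq\mu[m_2,b_2]\leq(1+1/\rho)v_2+e.
\end{equation}

\emph{Step 2. A short interval forces mass to its right.} We claim that
\begin{equation}\label{short}
[u,s]\subset[m_2,a_2],\quad s-u\leq\ell\quad\Longrightarrow\quad(\rho-1)\mu[s,b_2]\geq\kappa\left(\mu[u,s]-e\right).
\end{equation}
If $s\leq a_1$, then $\mu[u,s]\leq y$, whereas $\mu[s,b_2]\geq\mu[a_1,b_2]\geq(\rho-1)y$ by (\ref{y}). The claim follows from (\ref{size}).

Let $s>a_1$. Then $u>m_1$, and if $s\in L_1$ we also have $f(s)\leq s-(b_1-m_1)\leq u$. Thus the image of $L_1\cap[s,a_2]$ starts at or before $u$ and ends at $M_2$. With $\delta=\langle u,M_2\rangle\leq v_2$, this gives
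\[
\rho\mu[s,a_2]\geq\delta,\qquad \rho\mu[s,b_2]\geq\delta+\tau v_2\geq\kappa\delta.
\]
On the other hand, $\delta=\mu[u,s]+\mu[s,a_2]-e\geq\mu[u,s]-e+\delta/\rho$. These inequalities imply (\ref{short}).

\emph{Step 3. Transport along the last lap.} The branch on $L_2$ moves every point to the left by at least $b_2-m_2>0$. Iterating this branch, we find $j\geq0$ such that
\[
\zeta^+:=f^j(M)\geq b_2>\zeta:=f^{j+1}(M)\geq m_2.
\]
The intervals $\Phi,f(\Phi),\dots,f^{j-1}(\Phi)$ lie in $L_2$. Let $\Phi'=[\zeta,\zeta^+]$, $X'$ and $G'$ be the images of $\Phi$, $X$ and $G$ under $f^j$. All their masses are multiplied by $\rho^j\geq1$, so (\ref{conc}) gives
\begin{equation}\label{conc2}
(\rho-1)\left[\mu(\Phi'\setminus X')+\kappa\mu(G')\right]<\kappa\left[\rho\mu(X')-\rho^2e\right].
\end{equation}
The interval $X'$ ends at $\zeta^+$ and has length at most $\ell$.

Suppose that $X'\subset L_2$, and write $f(X')=[u,\zeta]$. By (\ref{conc2}),
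\begin{equation}\label{conc3}
(\rho-1)\mu(\Phi'\setminus X')<\kappa\left(\mu[u,\zeta]-e\right),
\end{equation}
where $\mu(\Phi'\setminus X')=\mu[\zeta,b_2]+\mu[m_2,u]/\rho$. If $\zeta\leq a_2$, this contradicts (\ref{short}). If $\zeta>a_2$, then $u>M_2$ by (\ref{room}), so
\[
\mu[u,\zeta]-e\leq\mu(D_2)\leq v_2/\rho\leq\mu(\Phi'\setminus X').
\]
This contradicts (\ref{conc3}) and (\ref{size}).

Therefore $X'\supset[b_2,\zeta^+]$. Put
\[
S=f([b_2,\zeta^+])=[m_2,\zeta],\qquad\sigma=\mu(S).
\]
We have $|S|\leq\zeta^+-b_2\leq\ell$. By (\ref{room}), $\zeta<a_2$ and $X'\subset[M_2,\zeta^+]$. Consequently
\begin{equation}\label{straddle}
\sigma\leq v_2+e,\qquad \rho\mu(X')\leq\rho\mu[M_2,\zeta^+]=\rho e+\tau v_2+\sigma,\qquad \mu(\Phi'\setminus X')\geq v_2-\sigma.
\end{equation}

\emph{Step 4. The mass of $G'$.} We claim that
\begin{equation}\label{Gmass}
(\rho-1)\mu(G')\geq\kappa(\sigma-e).
\end{equation}
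If $m_2\geq a_1$, then $G'=\Phi'\supset[\zeta,b_2]$, and it suffices to apply (\ref{short}) to $S$.

Let $m_2<a_1$. Define $F:[m_2,a_1]\to\Phi'$ by applying the branch on $L_0$ once and the branch on $L_2$ a further $j$ times. The mapping $F$ is increasing, multiplies mass by $\rho^{j+1}$ and does not increase length. Also $G'=[\zeta,F(m_2)]$ and $F(a_1)=\zeta^+$, whence
\begin{equation}\label{push}
F(q)\geq q+\zeta^+-a_1\geq q+|S|+b_2-a_1.
\end{equation}
Start from $[u_0,s_0]=S$ and put $[u_{n+1},s_{n+1}]=F([u_n,s_n])$ as long as $s_n\leq a_1$. By (\ref{push}) there is a first index $i$ with $s_i>a_1$. Set $N=\rho^{i(j+1)}$. Then $\mu[u_i,s_i]=N\sigma$ and $s_i-u_i\leq|S|\leq\ell$.

If $u_i\leq a_1$, then $F^i$ is defined on $G'$ and maps it onto $[s_i,F(u_i)]$. By (\ref{push}), $F(u_i)\geq s_i+b_2-a_1$. Thus
\begin{equation}\label{G1}
N\mu(G')=\mu[s_i,F(u_i)],\qquad F(u_i)\geq b_2.
\end{equation}
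If $u_i>a_1$, then $i\geq1$ and $F^{i-1}(G')=[s_{i-1},u_i]$ contains $a_1$. Splitting this interval at $a_1$ and applying $F$ to the left part, we get
\begin{equation}\label{G2}
N\mu(G')=\mu[s_i,\zeta^+]+\rho^{j+1}\mu[a_1,u_i].
\end{equation}

Suppose first that $s_i\leq a_2$. Both (\ref{G1}) and (\ref{G2}) give $N\mu(G')\geq\mu[s_i,b_2]$. By (\ref{short}),
\[
(\rho-1)N\mu(G')\geq\kappa(N\sigma-e)\geq\kappa N(\sigma-e),
\]
which is (\ref{Gmass}).

Suppose now that $s_i>a_2$. Then $i\geq1$, so $N\geq\rho>5/2$, and $[u_i,s_i]\subset[M_2,\zeta^+]$ by (\ref{room}). From (\ref{straddle}) we obtain $N\sigma\leq e+(2v_2+e)/\rho$, and hence
\[
N(\sigma-e)\leq v_2-e.
\]
Moreover $N\mu(G')\geq\rho\langle a_1,M_2\rangle$. This is trivial if $M_2\leq a_1$, and otherwise it follows from (\ref{G2}), because $u_i\geq M_2>a_1$. By (\ref{y}) and (\ref{size}),
\[
\rho\langle a_1,M_2\rangle=\rho v_2-\rho y\geq(\rho-1-1/\rho)v_2-e\geq v_2-e.
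\]
Thus $\mu(G')\geq\sigma-e$, and (\ref{Gmass}) follows from $\rho-1>\kappa$.

\emph{Step 5. Conclusion.} Insert (\ref{straddle}) and (\ref{Gmass}) into (\ref{conc2}):
\[
(\rho-1)(v_2-\sigma)+\kappa^2(\sigma-e)<\kappa(\rho e+\tau v_2+\sigma-\rho^2e).
\]
Since $\kappa^2-\kappa=\kappa\tau$, this reads
\[
(\rho-1-\kappa\tau)(v_2-\sigma)<-\kappa(\rho^2-\rho-\kappa)e.
\]
The left side is at least $-(\rho-1)e$, because $0<\rho-1-\kappa\tau\leq\rho-1$ and $v_2-\sigma\geq-e$. The right side is at most $-(\rho-1)^2e\leq-(\rho-1)e$, because $1\leq\kappa<\rho-1$. This contradiction proves (\ref{main}).
\end{proof}

Proposition \ref{shape} and Theorems \ref{one} and \ref{two} give the bounds announced in the Introduction.

\begin{corollary}\label{RED}
Every RED mapping satisfies $h(f)\leq\log3$. If $\beta\geq1$, then $h(f)\leq\log\frac{3+\sqrt5}{2}$. If $\beta\geq1$ and $A_1\leq A_2$, then $h(f)\leq\log2$.
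\end{corollary}

\subsection{Any number of descents}

For $k\geq1$, let $\rho_k$ be the solution $x>1$ of
\begin{equation}\label{rhok}
x-1=\left(\frac{x+1}{x-1}\right)^{k-1}.
\end{equation}
It is unique because the left side increases and the right side does not. The sequence $\rho_1=2$, $\rho_2=3$, $\rho_3=3.87\ldots$ increases to infinity. Taking logarithms in (\ref{rhok}) gives $\rho_k\log\rho_k\sim2k$, that is, $\rho_k\sim2k/\log k$.

\begin{theorem}\label{many}
A feedback mapping with at most $k$ descents, $k\geq1$, satisfies $h(f)<\log(\rho_k+1)$.
\end{theorem}

\begin{proof}
We may assume that $\rho>2$ and, since $\rho_k$ increases, that exactly $k$ descents meet $K$. Let $\ell_1\leq\dots\leq\ell_{k-1}$ be the lengths of $L_1,\dots,L_{k-1}$ in increasing order, and put
\[
Q_j=\sup\{\mu(J):J\subset K\text{ is a closed interval},\ |J|<\ell_j\},\qquad \Sigma_j=1+2\sum_{i\leq j}Q_i.
\]
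If $|L_l|=\ell_j$, then $\omega_l\leq Q_j$ by (\ref{onesided}). So (\ref{total}) gives $\rho-1\leq\Sigma_{k-1}$.

Let $|J|<\ell_j$. If $J$ meets no descent, then $\rho\mu(J)=\mu(f(J))\leq Q_j$. Otherwise let $D_i$ and $D_{i'}$ be the first and last descents that it meets. The intervals $L_i,\dots,L_{i'-1}$ lie in $J$, so they are shorter than $\ell_j$. By (\ref{tele}), $\rho\mu[a_i,b_{i'}]\leq\Sigma_{j-1}$. The rest of $J$ consists of at most two intervals on which $f$ increases, and their images are shorter than $\ell_j$. Thus $\rho\mu(J)\leq\Sigma_{j-1}+2Q_j$ in all cases.

Taking the supremum gives $(\rho-2)Q_j\leq\Sigma_{j-1}$, and so $\Sigma_j\leq\frac{\rho}{\rho-2}\Sigma_{j-1}$. As $\Sigma_0=1$,
\[
\rho-2<\rho-1\leq\left(\frac{\rho}{\rho-2}\right)^{k-1}.
\]
Comparison with (\ref{rhok}) at $x=\rho-1$ shows that $\rho-1<\rho_k$.
\end{proof}

\section{Optimality of the bounds}\label{sec-5}

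We use the covering method of \cite{BGMY}. Take finitely many nondegenerate compact intervals with disjoint interiors, on each of which $f$ is continuous, and a directed graph on them such that $U\to U'$ implies $f(U)\supset U'$. Each closed path of length $n$ at $U$ yields an $n$th preimage of any given point of $U$. For all but countably many points, these preimages are distinct and lie in distinct $n$-cylinders. So $h(f)$ is at least the exponential growth rate of the number of closed paths. In particular, if there are $\pi_l$ first-return loops of length $l$ at $U$, then for $r>1$
\begin{equation}\label{loops}
\sum_{l\leq n}\pi_lr^{-l}>1\ \text{ for some }n\quad\Longrightarrow\quad h(f)>\log r.
\end{equation}

Our examples are close to staircases whose steps have very different widths. By a \emph{$k$-step staircase} we mean a function equal to $c_i$ on $(d_i,d_{i+1})$, where $0=d_0<d_1<\dots<d_{k+1}=B$ and $B=c_0>c_1>\dots>c_k=0$. We say that $g_\nu$ converges to it if it does so pointwise on these open intervals.

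\begin{proposition}\label{stairs}
Fix $w$ and $B$, and let $f_\nu(q)=(1-w)q+wg_\nu(q)$ denote feedback mappings.
\begin{description}
\item[(a)] For $1<r<\rho_k$ there is a $k$-step staircase with the following property. If the $g_\nu$ are continuous and converge to it, then $h(f_\nu)>\log r$ for large $\nu$.
\item[(b)] For $1<r<(3+\sqrt5)/2$ there is a $2$-step staircase for which the same holds when the $g_\nu$ are only assumed continuous away from $d_2$.
\end{description}
\end{proposition}

\begin{proof}
(a) Let $\lambda=1-w$ and fix $n\geq1$. Choose $\Lambda$ with $\lambda(\Lambda-1)>\sum_{p=0}^n\lambda^{-p}$. For small $\varepsilon>0$, introduce the coordinate $s$ by
\[
q=\varepsilon\left(\lambda\Lambda^{k-1}/w+s\right).
\]
For $1\leq i\leq k$, place $d_i$ at $s=\Lambda^{i-1}$ and put $c_i=\lambda(d_k-d_i)/w$. This defines a staircase if $\varepsilon$ is small. Let $T$ be the corresponding mapping (\ref{f}). In the coordinate $s$ it is
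\[
T(s)=\lambda(s-\Lambda^{i-1})\quad\text{on }(d_i,d_{i+1}),\qquad1\leq i\leq k.
\]
Consider the finite set $\Xi$ of points with coordinates
\[
\xi(i_0,\dots,i_l)=\sum_{p=0}^l\lambda^{-p}\Lambda^{i_p-1},\qquad k\geq i_0\geq\dots\geq i_l\geq1,\quad0\leq l\leq n.
\]
Thus $\xi(i)$ is the point $d_i$. By the choice of $\Lambda$,
\begin{equation}\label{level}
\Lambda^{i_0-1}\leq\xi(i_0,\dots,i_l)<\lambda(\Lambda^{i_0}-\Lambda^{i_0-1}).
\end{equation}
Take $\varepsilon$ so small that all these points satisfy $q<wB$. For $l\geq1$ the point $\xi(i_0,\dots,i_l)$ lies in $(d_{i_0},d_{i_0+1})$, and $T$ maps it to $\xi(i_1,\dots,i_l)$. In particular, different words give different points. Furthermore, $\xi(i_0,\dots,i_l)$ lies strictly between $T(d_i+)$ and $T(d_i-)$ for every $i>i_0$, by (\ref{level}). The same holds for $i=1$, by the choice of $\varepsilon$.

Define a graph on $\Xi$ by the arrows
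\[
\xi\to T(\xi)\quad\text{if }\xi\notin\{d_1,\dots,d_k\},\qquad d_i\to\xi(i_0,\dots,i_l)\quad\text{if }i=1\text{ or }i>i_0.
\]
Let $U_\xi$ be the closed interval with center $\xi=\xi(i_0,\dots,i_l)$ and radius $\eta(2/\lambda)^l$. For small $\eta>0$ these intervals are disjoint. Moreover, for every arrow $\xi\to\xi'$, the mapping $T$ sends the endpoints of $U_\xi$ strictly to opposite sides of $U_{\xi'}$. These finitely many strict inequalities persist for $f_\nu$ when $\nu$ is large. By continuity, $f_\nu(U_\xi)\supset U_{\xi'}$.

A first-return loop at $d_1$ has the following form. For $i=k,k-1,\dots,2$ in turn, it visits $(d_i,d_{i+1})$ some number of times, possibly zero, and then may or may not visit $d_i$. Finally it visits $(d_1,d_2)$ some number of times and returns to $d_1$. Reading such a pattern backwards from $d_1$, we see that every pattern of length at most $n$ is realized by exactly one loop. Hence, up to degree $n$, the generating function of the first-return loops is
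\[
t\left(\frac{1+t}{1-t}\right)^{k-1}\frac1{1-t}.
\]
At $t=1/r$ this series exceeds $1$, because $r<\rho_k$. Choose $n$ so that its partial sum of degree $n$ does too, and apply (\ref{loops}).

(b) Take $k=2$ and delete the vertex $d_2$. The mappings $f_\nu$ are continuous on the remaining intervals. The generating function becomes $t/(1-t)^2$, which exceeds $1$ at $t=1/r$ when $1<r<(3+\sqrt5)/2$.
\end{proof}

Beta distributions approximate the staircases with one and two steps, and this yields our main result.

\begin{theorem}\label{sharp}
Fix $0<w<1$, $A_2>0$ and $B>0$. The following statements hold for RED mappings.
\begin{description}
\item[(a)] For every $A_1\in(0,A_2]$, $\alpha>0$ and $\beta\geq1$, the supremum of $h(f)$ over $q_{\min}$ and $q_{\max}$ is $\log2$.
\item[(b)] For every $\beta\geq1$, the supremum of $h(f)$ over $A_1\in(A_2,A_2+B)$, $\alpha>0$, $q_{\min}$ and $q_{\max}$ is $\log\frac{3+\sqrt5}{2}$.
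\item[(c)] For every $A_1\in(0,A_2]$, the supremum of $h(f)$ over $\alpha>0$, $0<\beta<1$, $q_{\min}$ and $q_{\max}$ is $\log3$.
\end{description}
\end{theorem}

\begin{proof}
The upper bounds are Corollary \ref{RED}. It remains to approximate the staircases of Proposition \ref{stairs} by functions (\ref{g}).

(a) Take $k=1$, and let $q_{\min}\uparrow d_1$ and $q_{\max}\downarrow d_1$. The functions $g$ are continuous and converge to the staircase.

(b) Take the staircase of Proposition \ref{stairs}(b), and set $q_{\min}=d_1$, $q_{\max}=d_2$, $A_1=A_2+c_1$. As $\alpha\to0$, we have $I_{\alpha,\beta}(z)\to1$ for $0<z<1$. Hence $g\to c_1$ on $(d_1,d_2)$. The only discontinuity of $g$ is $d_2$.

(c) Take the staircase of Proposition \ref{stairs}(a) with $k=2$. Set $q_{\min}=d_1$, $q_{\max}=d_2$, and
\[
p=\left(\frac{A_1}{A_2+c_1}\right)^2\in(0,1),\qquad(\alpha,\beta)=(\eta(1-p),\eta p).
\]
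As $\eta\to0$ with $z\in(0,1)$ fixed, the numerator of $I_{\alpha,\beta}(z)$ is $1/\alpha+O(1)$ and its denominator is $1/\alpha+1/\beta+O(1)$. So $I_{\alpha,\beta}(z)\to p$, and the continuous functions $g$ converge to $c_1$ on $(d_1,d_2)$.
\end{proof}

\begin{corollary}\label{general}
Fix $w$ and $B$. For $k\geq1$, let $H_k$ be the supremum of $h(f)$ over the feedback mappings with at most $k$ descents. Then
\[
\rho_k\leq e^{H_k}\leq\rho_k+1,
\]
with equality on the left for $k=1,2$. In particular, $e^{H_k}\sim2k/\log k$. The same holds if only continuous mappings are admitted.
\end{corollary}

\begin{proof}
Replacing the steps of a $k$-step staircase by steep linear ramps gives continuous feedback mappings with $k$ descents. Apply Proposition \ref{stairs}(a) and Theorems \ref{one}, \ref{two} and \ref{many}.
\end{proof}

\section{Examples}\label{sec-6}

The settings used in Theorem \ref{sharp} are limiting ones. The first example shows how a periodic orbit can certify that a given setting is close to the bound.

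\begin{example}\rm
Let $A_1\leq A_2$, and suppose that a RED mapping has a cycle $q_1<\dots<q_n$, $n\geq3$, that avoids the core. Let $q_1,\dots,q_p$ be its points to the left of the core. They are moved to the right and the others to the left, and the order within each group is preserved. Hence $f(q_p)=q_n$ and $f(q_{p+1})=q_1$. By (\ref{onesided}),
\[
f(q_n)\leq q_1+q_n-q_{p+1}<q_1+q_n-q_p\leq f(q_1).
\]
Therefore $f(q_i)=q_{i-p}$, with indices modulo $n$, and $p$ is prime to $n$. This rotation pattern is familiar from piecewise increasing mappings with one discontinuity \cite{Ke}.

For $1\leq l<n$ put $E_l=[q_i,q_{i+1}]$, where $i\equiv lp\pmod n$. Then $f(E_1)$ contains every $E_l$, and $f(E_l)=E_{l-1}$ for $l\geq2$. So there is one first-return loop at $E_1$ of each length $1,\dots,n-1$. By (\ref{loops}), $h(f)\geq\log r_n$, where $r_n>1$ solves $r^{-1}+\dots+r^{-(n-1)}=1$.

A stable $7$-cycle avoiding the core was observed numerically in \cite[Section 9.1]{A}, for the data of a university network at low load. As $r_7=1.9835\ldots$, Corollary \ref{RED} shows that the original model $\alpha=\beta=1$ satisfies
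\[
\log1.983<h(f)\leq\log2
\]
at every setting with $A_1\leq A_2$ where such a cycle exists. Its entropy there is above $98\%$ of the supremum, even though the bifurcation diagram shows only a periodic orbit.
\end{example}

\begin{example}\rm
Mappings of the form (\ref{f}) also describe the cobweb model with adaptive expectations and monotonic supply and demand \cite{H}, and gradient descent with a fixed step on a strongly convex function of one variable. The results of Section \ref{sec-4} apply whenever these take the form of a feedback mapping. For instance, if $g$ is a smooth decreasing sigmoid on $[0,B]$, with values in $[0,B]$ and with $|g'|$ strictly unimodal, there is at most one descent. The entropy is then at most $\log2$, however steep $g$ is.
\end{example}

\section{Conclusion and outlook}\label{sec-7}

The monotonicity of the feedback limits the entropy of the generalized RED model to $\log2$, $\log\frac{3+\sqrt5}{2}$ or $\log3$, according to the regime, and none of these constants can be lowered. In the continuous case, all beta laws with $\beta\geq1$ have the same worst case as the linear law. The region $\beta<1$, which contains the stabilizing setting tested in \cite{A}, also contains mappings with more entropy than any RED mapping with $\beta\geq1$. A small averaging weight does not improve these worst cases as long as the queue thresholds are free.

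Three problems remain open. First, for $k\geq3$ we have determined $e^{H_k}$ only to within $1$, and we conjecture that it equals $\rho_k$. Second, parts (b) and (c) of Theorem \ref{sharp} let the shape parameters vary. We have not determined the supremum for a fixed pair with $\beta<1$, such as $(0.5,0.2)$, or for a fixed pair in the discontinuous regime. Third, topological entropy counts all orbits, including unstable ones. It would be useful to know how much of it can be carried by the orbits of Lebesgue-typical initial queue sizes.

\end{document}
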